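\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{feature}{Feature}

\begin{document}
\title{Event-Triggered Stabilization of Interconnected Multiagent Systems under Denial of Service:\\ A Short Analysis with an Amended Attack Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Rezaei asserts that an event-triggered, two-layer multiagent system converges exponentially when it is not attacked, converges under a class of denial of service (DoS) attacks, and is Zeno-free. We give a short analysis in which one comparison function replaces the recursion over attack intervals. The first and third assertions are proved in full. The second is proved for all designs with an amended constant. It is proved with the original constant when the attacks are more than one retransmission period apart and either the relative triggering threshold is small or, as the original proof supposes, the buffers are up to date when an attack begins. A counterexample with signed interconnection weights shows that the original constant is not valid in general for the model stated here.
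\end{abstract}

\section*{Introduction}
In an event-triggered multiagent system (MAS), the controllers act on stored data, and a DoS attack prevents these data from being renewed. The amount of DoS that an uncertain interconnected MAS can tolerate is the subject of the following brief~\cite{R}:
\begin{itemize}
\item Rezaei V., ``Event-Triggered Distributed Stabilization of Interconnected Multiagent Systems with Abnormal Agent and Control Layers: Theoretical Analysis,'' arXiv, Sep 2021.
\end{itemize}

We revisit its Theorem~1. Our proof needs no case distinction inside an attack, no recursion over attacks, and no series to sum. It also does without the lower bound on the DoS ratio and the invertibility of $K_i^TK_i$, both of which are used in~\cite{R}.

We do not prove item~2 of that theorem in its printed generality, because in the model below it is false. The proof in~\cite{R} replaces the last transmitted state by the state at the onset of the attack, and the triggering rule does not justify this. Theorem~\ref{main} accounts for the difference and recovers the printed statement in the setting of that proof. Theorem~\ref{counter}, which uses signed weights, shows that some amendment is necessary. The brief defers its definitions to a conference paper~\cite{CDC} that was not available to us, so the definitions below are read off from the calculations in~\cite{R}.

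The DoS model is due to De Persis and Tesi~\cite{DT15}, and our buffer bound~\eqref{buffer} is the analogue of Lemma~1 in~\cite{DT13}. The closest earlier interval-by-interval analysis for interconnected systems is that of Feng, Tesi and De Persis~\cite{FTD}. We combine two known devices: a bounded timer in an exponent, used for switched systems by Yang and Liberzon~\cite{YL}, and the first-crossing argument for delay inequalities~\cite{H}. The Riccati calculation and the logarithmic inter-event bound follow~\cite{R}; see~\cite{SDJ} for the exclusion of Zeno behavior by decaying thresholds.

\section*{Overview and Theoretical Analysis}
The agent layer consists of $N$ heterogeneous agents:
\begin{equation}\label{model}
\dot x_i=A_ix_i+B_{u_i}u_i+B_{f_i}f_i(z_i,t),\qquad z_i=C_{z_i}\sum_j a^a_{ij}x_j .
\end{equation}
Here $\mathcal A_a=[a^a_{ij}]$ is a real matrix and $\|C_{z_i}\|^2\le\gamma_{cz}$. Each $f_i$ is locally Lipschitz in $z_i$, piecewise continuous in $t$, and satisfies $\|f_i\|^2\le\gamma_f\|z_i\|^2$. Unindexed vectors are stacked over the agents, and $\bar P=\mathrm{diag}(P_i)$, with the same convention for the other agent matrices. Thus $\|f\|^2\le\gamma_a\|x\|^2$, where $\gamma_a=\gamma_f\gamma_{cz}\|\mathcal A_a\|^2$.

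The control layer applies
\begin{equation}\label{control}
u=(\mathcal H_c\otimes I)\hat v,\qquad v_i=K_ix_i,\qquad e_{vi}=\hat v_i-v_i ,
\end{equation}
where $\mathcal H_c$ is symmetric with least eigenvalue $\mu_{c1}>0$. The buffer $\hat v_i$ holds the last successfully broadcast value of $v_i$, and $\hat v_i(0)=v_i(0)$. After time $0$ and after each success, agent $i$ next attempts a broadcast when
\begin{equation}\label{ets}
\phi_i=\kappa_{1i}e^{-\sigma t}+\kappa_{2i}\|x_i\|^2-\|e_{vi}\|^2\qquad(\kappa_{1i}>0,\ \kappa_{2i}\ge0)
\end{equation}
first reaches zero. The attacks occupy disjoint intervals $H_n=\{h_n\}\cup[h_n,h_n+\tau_n)$. An attempt during an attack fails, and a new attempt is made $t_{dos}>0$ later. We call an agent \emph{late} from a failed attempt until its next success. An agent that is not late has $\phi_i\ge0$. We put $\kappa_1=\sum_i\kappa_{1i}$ and $\kappa_2=\max_i\kappa_{2i}$.

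Let $n(s,t)$ be the number of onsets $h_n$ in $[s,t]$, and let $\Xi(s,t)=[s,t]\cap\bigcup_nH_n$. The attacks have the following two features for all $t\ge s\ge0$.
\begin{feature}[DoS frequency]
$n(s,t)\le\pi_f+(t-s)/\tau_f$, with $\pi_f\ge0$ and $\tau_f>0$.
\end{feature}
\begin{feature}[DoS duration]
$|\Xi(s,t)|\le\pi_d+(t-s)/\tau_d$, with $\pi_d\ge0$ and $\tau_d>1$.
\end{feature}

For weights $W_{xi},W_{vi}\succ0$, the gains come from the solutions $P_i\succ0$ of Riccati equations:
\begin{equation}\label{are}
A_i^TP_i+P_iA_i+W_{xi}-\mu_{c1}^2P_iB_{u_i}W_{vi}^{-1}B_{u_i}^TP_i=0,\qquad K_i=-\mu_{c1}W_{vi}^{-1}B_{u_i}^TP_i .
\end{equation}
Let $a_e,a_f>0$ and $G=(\mu_{c1}^{-1}\mathcal H_c\otimes I)\bar W_v$. The validation matrix is
\begin{equation}\label{valid}
\bar Q_v=\bar W_x-\Big(a_f\gamma_a+\frac{\kappa_2}{a_e}\Big)I+\bar K^T\big(G+G^T-\bar W_v-a_eG^TG\big)\bar K-\frac1{a_f}\bar P\bar B_f\bar B_f^T\bar P .
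\end{equation}
The design is \emph{valid} if $\bar Q_v\succeq\rho_v\bar P$ and $0<\sigma<\rho_v$. When $\bar Q_v\succ0$, one may take $\rho_v=\lambda_{\min}(\bar Q_v)/\lambda_{\max}(\bar P)$. With
\[
k=\max_i\|K_i\|,\qquad p=\lambda_{\min}(\bar P),\qquad \rho_{dos}=\frac{4k^2}{a_ep},\qquad \frac1{\tau_\star}=\frac1{\tau_d}+\frac{t_{dos}}{\tau_f},
\]
the attack condition printed in~\cite{R} reads
\begin{equation}\label{printed}
\frac{\rho_v-\sigma}{\rho_v+\rho_{dos}}<\frac1{\tau_\star}<\frac{\rho_v}{\rho_v+\rho_{dos}} .
\end{equation}

Two more numbers, $c$ and $m$, describe the buffers of late agents. Suppose that agent $i$ becomes late during $H_n$. Its buffer was last set no later than $h_n$, and $\phi_i\ge0$ from then until the failed attempt. In particular $\phi_i(h_n)\ge0$. Hence, as long as the agent remains late,
\begin{equation}\label{buffer}
\|\hat v_i\|\le(k+c)\|x_i(h_n)\|+\sqrt{\kappa_{1i}}\,e^{-\sigma h_n/2}
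\end{equation}
with $c=\sqrt{\kappa_2}$. Below, $c\ge0$ is any constant for which~\eqref{buffer} holds. The choice $c=\sqrt{\kappa_2}$ is always allowed, and the identification $\hat v_i=K_ix_i(h_n)$ made in~\cite{R} gives $c=0$.

Next, let $\bar\Xi=\bigcup_n[h_n,h_n+\tau_n+t_{dos})$. Let $m$ be the smaller of $N$ and the supremum of the number of attacks in a connected component of $\bar\Xi$. Thus $m=1$ when the recovery intervals $[h_n+\tau_n+t_{dos},h_{n+1})$ used in~\cite{R} are all nonempty. Finally, set
\[
\rho=\max\Big\{\rho_v,\ \frac{\big(k+\sqrt m\,(k+c)\big)^2}{a_ep}\Big\}.
\]

\begin{theorem}\label{main}
Consider the two-layer MAS \eqref{model}--\eqref{ets} with a valid design. The constants $b$ below may depend on $x(0)$.
\begin{enumerate}
\item Without DoS, $\|x(t)\|^2\le be^{-\sigma t}$ for some $b$.
\item Suppose that the attacks have Features 1 and 2 and that $1/\tau_\star<\rho_v/\rho$. For every $\lambda\in(0,\sigma]$ with $\lambda<\rho_v-\rho/\tau_\star$, there is $b$ such that $\|x(t)\|^2\le be^{-\lambda t}$.

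In particular, the right-hand inequality of~\eqref{printed} alone gives exponential convergence if $m=1$ and either $c=0$ or $\kappa_2+4k\sqrt{\kappa_2}\le a_ep\rho_v$.
\item Whatever the attacks, solutions exist for all $t\ge0$ and broadcast attempts do not accumulate. Without DoS, the inter-event times of each solution have a positive lower bound.
\end{enumerate}
\end{theorem}

\begin{proof}
We work on the maximal interval $[0,T_\infty)$ before an escape of $x$ or an accumulation of attempts. Part~3 shows that $T_\infty=\infty$. Derivatives are taken almost everywhere.

\medskip\noindent\underline{\textit{(Part 1)}} Let $V=x^T\bar Px$. By~\eqref{are},
\[
\dot V=-x^T\bar W_xx+v^T\bar W_vv-2(Gv)^T(v+e_v)+2x^T\bar P\bar B_ff .
\]
We insert $-2(Gv)^Te_v\le a_e\|Gv\|^2+\|e_v\|^2/a_e$ and $2x^T\bar P\bar B_ff\le\|\bar B_f^T\bar Px\|^2/a_f+a_f\gamma_a\|x\|^2$. By~\eqref{valid}, this gives $\dot V\le-x^T\bar Q_vx+(\|e_v\|^2-\kappa_2\|x\|^2)/a_e$. Since $\phi_i\ge0$ unless agent $i$ is late,
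\begin{equation}\label{diss}
\dot V\le-\rho_vV+\frac1{a_e}\Big(\kappa_1e^{-\sigma t}+\sum_{i\text{ late}}\|e_{vi}\|^2\Big).
\end{equation}
Without DoS the sum is empty, and integration yields $V(t)\le\big(V(0)+\frac{\kappa_1}{a_e(\rho_v-\sigma)}\big)e^{-\sigma t}$. Item~1 follows from $p\|x\|^2\le V$.

\medskip\noindent\underline{\textit{(Part 2)}} We construct a decaying function $w$ and show that $V$ never reaches it.

\smallskip\noindent\underline{\textit{(Subpart 2.1 - The comparison function)}} Let $\chi$ be the indicator function of $\bar\Xi$. On $[s,t]$, passing from $\Xi(s,t)$ to $\bar\Xi$ adds at most $t_{dos}$ for each onset in $[s,t]$, and at most $t_{dos}$ for all earlier attacks together. The two features therefore give $\int_s^t\chi\le\pi_\star+(t-s)/\tau_\star$, where $\pi_\star=\pi_d+(\pi_f+1)t_{dos}$. Define
\[
d(t)=\int_0^t\Big(\chi(s)-\frac1{\tau_\star}\Big)ds,\qquad \theta(t)=d(t)-\min_{[0,t]}d,\qquad w(t)=Me^{\rho\theta(t)-\lambda t}.
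\]
The function $\theta$ is Lipschitz and $0\le\theta\le\pi_\star$. Also $\dot\theta\ge\dot d$, because a running minimum does not increase. With $\varepsilon=\rho_v-\rho/\tau_\star-\lambda>0$, we obtain
\begin{equation}\label{w}
Me^{-\sigma t}\le w\le Me^{\rho\pi_\star}e^{-\lambda t},\qquad \dot w\ge-\rho_vw+(\rho\chi+\varepsilon)w .
\end{equation}
Since $\rho\ge\rho_v$, the function $w$ increases on each component of $\bar\Xi$. We fix $M>V(0)$ so large that
\begin{equation}\label{M}
\kappa_1/M+\big(\sqrt{a_e\rho}+\sqrt{\kappa_1/M}\big)^2\le a_e(\rho+\varepsilon).
\end{equation}
In particular, $\kappa_1/M\le a_e\varepsilon$.

\smallskip\noindent\underline{\textit{(Subpart 2.2 - No crossing)}} Suppose that $V$ first reaches $w$ at time $t_1$, and let $t\le t_1$. If agent $i$ is late at $t$, let $r_i$ be the onset of the attack in which it became late. Every failed attempt, at a time $s$ say, has $[s,s+t_{dos})\subset\bar\Xi$. Hence $[r_i,t]\subset\bar\Xi$. It follows that $\chi(t)=1$, that $V(r_i)\le w(r_i)\le w(t)$, and that the times $r_i$ take at most $m$ distinct values. By~\eqref{buffer} and the triangle inequality, with all sums over the late agents,
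\begin{align*}
\Big(\sum\|e_{vi}(t)\|^2\Big)^{1/2}
&\le k\|x(t)\|+(k+c)\Big(\sum\|x_i(r_i)\|^2\Big)^{1/2}+\Big(\sum\kappa_{1i}e^{-\sigma r_i}\Big)^{1/2}\\
&\le\Big(\frac{k+\sqrt m\,(k+c)}{\sqrt p}+\sqrt{\frac{\kappa_1}{M}}\Big)\sqrt{w(t)} .
\end{align*}
Whether or not some agent is late, \eqref{diss} and~\eqref{M} now give
\[
\dot V\le-\rho_vV+(\rho\chi+\varepsilon)w\qquad\text{on }[0,t_1].
\]
Subtracting this from~\eqref{w} shows that $e^{\rho_vt}(w-V)$ is nondecreasing on $[0,t_1]$. It is positive at $0$ and zero at $t_1$, a contradiction. Thus $p\|x\|^2\le V<w\le Me^{\rho\pi_\star}e^{-\lambda t}$ at all times.

In the two special cases of item~2, taking $c=\sqrt{\kappa_2}$ in the second, we have $(2k+c)^2\le4k^2+a_ep\rho_v$. Hence $\rho\le\rho_v+\rho_{dos}$, as required.

\medskip\noindent\underline{\textit{(Part 3)}} Each buffer is a past value of $K_ix_i$, so $\|\dot x(t)\|\le C\max_{[0,t]}\|x\|$ for some constant $C$. Gronwall's inequality gives $\max_{[0,t]}\|x\|\le\|x(0)\|e^{Ct}$. If $T_\infty<\infty$, then $x$ is bounded and $\|\dot v_i\|\le D$ for some $D>0$. After a success, $\|e_{vi}\|$ must grow from $0$ to at least $\sqrt{\kappa_{1i}}e^{-\sigma T_\infty/2}$ before the next attempt. The attempts of agent $i$ are therefore at least $\min\{t_{dos},\sqrt{\kappa_{1i}}e^{-\sigma T_\infty/2}/D\}$ apart. There is neither escape nor accumulation, so $T_\infty=\infty$.

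Without DoS, Part~1 and $\phi_i\ge0$ show that $x$ and $\hat v$ are $O(e^{-\sigma t/2})$. Hence $\|\dot v_i\|\le D'e^{-\sigma t/2}$ for some $D'>0$. Consecutive broadcast times $s<t$ satisfy $\sqrt{\kappa_{1i}}e^{-\sigma t/2}\le\int_s^tD'e^{-\sigma r/2}dr$, that is,
\[
t-s\ge\frac2\sigma\ln\Big(1+\frac{\sigma\sqrt{\kappa_{1i}}}{2D'}\Big)>0 .\qedhere
\]
\end{proof}

\section*{A Counterexample to the Printed Condition}
This section is not used in the proof above. It shows that $c$ cannot simply be ignored, even for well separated attacks.

\begin{theorem}\label{counter}
There is a MAS \eqref{model}--\eqref{ets} with a valid design that has a nonzero periodic trajectory under attacks satisfying Features 1 and 2, $m=1$, and both inequalities in~\eqref{printed}. Its agent layer has signed weights and selfloops, and $\mathcal H_c=I$.
\end{theorem}

\begin{proof}
The agents will pass energy to one another so that each broadcasts at its own peak. Their buffers are then larger than their states when the attack begins. We prescribe the trajectory first and find the uncertainty afterwards.

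\medskip\noindent\underline{\textit{(Part 1 - The design)}} Let $\eta>0$ be small, $\alpha=\eta^{-6}$, and $q=(1,0,0)^T$. Take agents $i=0,\dots,101$ with states $x_i=(v_i,\zeta_i,\xi_i)\in\mathbb R^3$, with $C_{z_i}=I$ and
\[
z_0=x_0-\eta^4\sum_{i\ge1}x_i,\qquad z_i=x_i+\eta^4x_0\quad(i\ge1).
\]
Then $\mathcal A_a-I$ is skew-symmetric and $\|\mathcal A_a\|^2=1+101\eta^8$. Let $W_{v1}=1$ and $W_{vi}=2$ for $i\ne1$. With $\delta_{i1}$ the Kronecker symbol, set
\[
A_i=-(\alpha+\tfrac12)I+\tfrac12\delta_{i1}qq^T,\quad B_{u_i}=-W_{vi}q,\quad B_{f_i}=\alpha I,\quad W_{xi}=(2\alpha+1)I+2(1-\delta_{i1})qq^T .
\]
Choose $\mathcal H_c=I$, $\gamma_f=\gamma_{cz}=a_e=\kappa_{1i}=1$, $a_f=\alpha$, $\kappa_{2i}=\frac12$, and $\sigma=\frac14$. Substitution in \eqref{are} and~\eqref{valid} gives
\[
P_i=I,\qquad K_i=q^T,\qquad \bar Q_v=\rho_vI,\qquad \rho_v=\tfrac12-101\eta^2,\qquad \rho_{dos}=4 .
\]
The design is valid for small $\eta$, and the two bounds in~\eqref{printed} tend to $1/18$ and $1/9$ as $\eta\to0$.

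\medskip\noindent\underline{\textit{(Part 2 - The trajectory)}} Write $y_i=(v_i,\zeta_i)$ and $T=10^{-4}$. We choose smooth $T$-periodic functions $y_2,\dots,y_{101}$ and $\omega$, independent of $\eta$. Each period has four stages, and $\omega=0$ in the first three.
\begin{enumerate}
\item \emph{Loading.} One agent at a time, $y_i$ follows the segments $(0,0)\to(5,5)\to(5,0)\to(3,0)$ and waits at $(3,0)$.
\item \emph{Attack.} DoS is active exactly in this stage. All these $y_i$ move along the first axis to $(-3,0)$, stay there for a plateau of length $0.1T$, and move to $(0,0)$.
\item \emph{Recovery.} They stay at $(0,0)$ for a time $t_{dos}=10^{-4}T$.
\item \emph{Rest.} They remain at $(0,0)$, while $\omega$ rises to $\pi/4$, stays there for a plateau of length $0.899T$, and returns to $0$.
\end{enumerate}
Everything outside the two plateaus takes the remaining time $0.001T$. The features hold with $\pi_f=1$, $\tau_f=\pi_d=T$, and $1/\tau_d=0.101$. Thus $m=1$ and $1/\tau_\star=0.1011$, so~\eqref{printed} holds for small $\eta$.

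Consider the step function equal to $4900$ on the attack plateau, $-510$ on the rest plateau, and $-12000$ elsewhere. Its mean is $19.51>0$, so it has a smooth $T$-periodic minorant of mean zero with values in $[-12000,4900]$. Let $U$ be the primitive of this minorant with $U(0)=1000$. Then $U$ is periodic and $|U-1000|\le2$. Since $\sum_{i\ge2}\|y_i\|^2\le99\cdot9+50=941$, the function
\[
y_1=\Big(U-\sum_{i\ge2}\|y_i\|^2\Big)^{1/2}(\sin\omega,\cos\omega)
\]
is smooth, and $U=\sum_{i\ge1}\|y_i\|^2$. Put
\[
\psi_1=\tfrac{d}{dt}\|y_1\|^2+\|y_1\|^2-v_1^2+0.01,\qquad
\psi_i=\tfrac{d}{dt}\|y_i\|^2+\|y_i\|^2+20v_i+0.01\quad(i\ge2).
\]
The quantity $U-v_1^2+20\sum_{i\ge2}v_i$ is at most $-4998$ on the attack plateau, $501$ on the rest plateau, and $11002$ elsewhere. Adding $\dot U+1.01$ gives $\sum_{i\ge1}\psi_i<-7$ at all times. We complete the trajectory by
\[
x_0=(0,0,\eta),\qquad \xi_i=\eta\psi_i/2\quad(i\ge1).
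\]

\medskip\noindent\underline{\textit{(Part 3 - The buffers)}} Agents $0$ and $1$ start with $\hat v_i=0$ and always have $v_i^2\le\frac12\|x_i\|^2$, so they never trigger.

An agent $i\ge2$ starts with $\hat v_i=0$ and, for the same reason, does not trigger on its first loading segment. On the second segment it triggers, since $25>1+\frac12(25+\xi_i^2)$ for small $\eta$, and it stores $\hat v_i=5$. It does not trigger again during loading, because $(5-v_i)^2\le4<\frac12v_i^2$. It becomes late during the attack, and stores $\hat v_i=0$ during recovery. The next period therefore starts as the first did. In all stages $v_i\hat v_i\le5v_i$.

\medskip\noindent\underline{\textit{(Part 4 - The uncertainty)}} The trajectory solves~\eqref{model} if $f_i$ takes along it the values
\[
F_i=x_i+g_i/\alpha,\qquad g_i=\dot x_i+\tfrac12x_i-\tfrac12\delta_{i1}v_iq+W_{vi}\hat v_iq .
\]
The $g_i$ are bounded uniformly in $t$ and in small $\eta$. For $i\ge1$, Part~3 gives, uniformly in $t$,
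\begin{align*}
\alpha\big(\|F_i\|^2-\|x_i\|^2\big)&=2x_i^Tg_i+\|g_i\|^2/\alpha\le\psi_i-0.01+O(\eta^2),\\
\alpha\big(\|z_i\|^2-\|x_i\|^2\big)&\ge2\alpha\eta^4x_i^Tx_0=\psi_i .
\end{align*}
For $i=0$, the first left-hand side is $O(\eta^2)$, and the second is at least $-\sum_{i\ge1}\psi_i>7$. For small $\eta$ we thus have $\|F_i(t)\|<\|z_i(t)\|$ for all $i$ and $t$. The uncertainty
\[
f_i(z,t)=\frac{F_i(t)z_i(t)^T}{\|z_i(t)\|^2}\,z
\]
is linear in $z$ and piecewise continuous in $t$. It satisfies $\|f_i(z,t)\|\le\|z\|$ and takes the required values. The prescribed periodic trajectory is therefore a closed-loop solution, and $\|x(t)\|^2\ge U(t)\ge998$ for all $t$.
\end{proof}

The estimates in~\cite{R} use $\mathcal A_a$ only through its norm, so they do not distinguish this example from one with nonnegative weights. We do not decide whether~\eqref{printed} suffices for every design when the weights are required to be nonnegative.

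\end{document}
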